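# Necessary and Sufficient Certificates for Uniform Plug-and-Play Stability of DC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play DC grids need a test on individual components that guarantees stability of every network assembled from them. Cavanagh, Vorobev and Turitsyn gave a sufficient small-signal test based on the Augmented Power Dissipation. We extend this quadratic quantity to an arbitrary order $p\in(1,\infty)$ and show that the extended test is exact. We consider a compact catalog of multi-terminal components, each stable at fixed terminal voltages, with linear connection rules, finitely many mutually coupled bus classes, and capacitance at every bus. The catalog must contain enough one-terminal devices to satisfy the rules and to form a stable bus of each class. Then all admissible networks are small-signal stable with a common decay rate if and only if, at every frequency, the dissipation of some order is positive. Order two suffices for reciprocal components, while in general no interval of orders can be omitted. Positivity of one order $p$ at all frequencies is equivalent to uniform local stability of the nonlinear networks in the $p$-norm. If such orders exist and $p^*$ is their supremum, the disturbance amplitude that all networks of size $N$ tolerate within a small voltage band is $N^{-1/p^*+o(1)}$.

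## I. Introduction

A DC grid that can be extended by its users has no fixed configuration on which to run a stability study. Its converters come from different vendors, and tightly regulated loads present a negative incremental resistance over part of the spectrum. Stability must therefore follow from specifications on the separate components and from simple rules for connecting them.

Impedance criteria descending from Middlebrook's [2] address a single source–load interface. Cavanagh, Vorobev and Turitsyn [1] brought the network into the analysis. They rotated all admittances by a frequency-dependent phase and matched the resulting Augmented Power injected by each load with dissipation along a path. They named two further goals: universal specifications that separate component design from network design, and an extension of the frequency-domain method to nonlinear stability.

Decentralized sufficient conditions have since been developed for DC grids [3]–[5] and AC grids [6], [7], alongside an older general theory [8]. These conditions are essentially quadratic. Their conservativeness is hard to measure, since simulation cannot exhaust the possible networks, as observed in [6]. Converse passivity and multiplier theorems [9], [10] let an adversary choose from a whole class of operators or scalings, whereas a grid can only contain equipment that is actually available. On the nonlinear side, there are sufficient conditions for constant power loads [11] and for general networks by small-gain arguments [12], [13].

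The main contribution of this manuscript is a converse theorem in which the adversary may use only the given components, under the given rules. Under Assumptions A1–A4 below, stability of all networks with a common decay rate is equivalent to a component-level inequality. The inequality is that of [1], with $\bar v$ replaced by $|v|^{p-2}\bar v$ and with a price attached to each rule (Theorem 1). The order $p$ is not assumed in advance: its existence is deduced from the location of the eigenvalues. When one order works at all frequencies, the same inequality characterizes uniform local nonlinear stability (Theorem 2) and determines how the disturbance margin for a small voltage band decays with network size (Theorem 3).

Several ingredients are borrowed. Pairing currents with nonlinear functions of potentials is a form of Tellegen's theorem [14]. The pairing used here is that of $L^p$-dissipativity [15]–[17], which also underlies non-Euclidean contraction theory [18]. Lemma 2 resembles the staircase constructions for sharp exponents of elliptic equations [19]. Lemma 4 is an elementary instance of the extension phenomenon for separately analytic functions [20]. Lemma 6 ends with the interpolation argument of Stein and Weiss [21], and the last step of Theorem 3 is a standard instability bootstrap, as in [22].

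## II. Problem Formulation

Each bus belongs to one of finitely many *classes* $\ell$, for example operating voltage levels. A component type $a$ has terminals $k$, each with a class $\ell(k)$. Terminal voltages are measured to a common ground. In deviations from the operating point, the internal state $x$, terminal voltages $v$ and drawn currents $i$ obey

$$
\dot x=f_a(x,v),\qquad i=C_a\dot v+h_a(x,v).
$$

Here $C_a\ge0$ is diagonal, and $f_a,h_a$ are $C^2$ near the origin and vanish there. A type may be a load, a source, a line, a multiport converter or an entire microgrid. We write $F_a=\partial_xf_a(0,0)$, and $Y_a(s)$ for the small-signal admittance matrix.

The *catalog* is a finite union of compact families of types. Within a family, dimensions and terminal classes are fixed. All data, including derivatives up to order two on a common neighborhood of the origin, are jointly continuous in $(a,x,v)$.

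A *network* is a finite collection of components $e$ whose terminals are joined into buses, each bus containing terminals of one class. Two terminals of one component may share a bus. Every component has a rating $m_e>0$ that multiplies its currents. The rating and capacitance of bus $b$ are

$$
M_b=\sum_{(e,k)\in b}m_e,\qquad C_b=\sum_{(e,k)\in b}m_eC_{e,kk}.
$$

Each terminal also carries a real vector $\rho_{a,k}$, and every bus must obey the *connection rules*

$$
\sum_{(e,k)\in b}m_e\rho_{e,k}\ge0\quad\text{componentwise}. \tag{1}
$$

Steady-state current balance is included as two opposite inequalities, so zero deviation is an equilibrium. Other rules may demand a minimum capacitance per unit of load, or limit the line conductance at a bus. The topology is otherwise arbitrary.

We make four assumptions throughout.

- **A1.** Every $F_a$ is Hurwitz, so components are stable at fixed terminal voltages.
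- **A2.** The rules imply $C_b\ge c_0M_b$ for some $c_0>0$. This is automatic if every terminal has capacitance.
- **A3.** Every terminal can be *completed* to a bus satisfying (1) by adding one-terminal components. For every class, some one-bus network of one-terminal components is small-signal stable. We fix one, call it the *reference bus*, and denote its admittance per unit rating by $y_\ell(s)$.
- **A4.** Draw an arc from $\ell(l)$ to $\ell(k)$ whenever some type has $Y_{a,kl}\not\equiv0$ with $k\ne l$. Then every class can be reached from every class by a walk of positive length.

With a single class, A4 only says that some component couples two terminals.

Kirchhoff's current law gives the dynamics of the state $z=((v_b),(x_e))$:

$$
\dot z=\mathbf Az+\mathbf n(z)+w. \tag{2}
$$

Here $\mathbf n$ is the nonlinear remainder and $w$ is a bounded measurable disturbance. A current injected at bus $b$ enters $w$ after division by $C_b$.

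A common scaling of the ratings does not change (2). In statements about nonlinear stability we therefore normalize to $m_e\ge1$, and call $N=\sum_em_e$ the *size* of the network. We use the norms

$$
\|z\|_p^p=\sum_bM_b|v_b|^p+\sum_em_e|x_e|_p^p,
$$

with $\|z\|_\infty$ the largest modulus of a coordinate, and the corresponding norms on bus vectors. The letters $K$ and $c$ denote positive constants that may change between formulas but never depend on the network.

## III. Augmented Power of Order $p$ and Stability Conditions

### A. Admittance Representation

Let $v_e$ be the vector of terminal voltages of component $e$. The nodal admittance per unit rating is defined by

$$
(\mathbf Y(s)v)_b=\frac1{M_b}\sum_{(e,k)\in b}m_e\,(Y_e(s)v_e)_k. \tag{3}
$$

Choose $\kappa_0>0$ so that all eigenvalues of all $F_a$ lie strictly to the left of $-\kappa_0$. Copying bus voltages to terminals preserves the weighted norms, and averaging over a bus does not increase them. Hence, for $1\le p\le\infty$ and $\operatorname{Re}s\ge-\kappa_0$,

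$$
\|\mathbf A\|_p\le K,\qquad \|\mathbf Y(s)-s\operatorname{diag}(C_b/M_b)\|_p\le K. \tag{4}
$$

Eliminating the internal states shows that such an $s$ is an eigenvalue of $\mathbf A$ exactly when $\mathbf Y(s)$ is singular. The elimination involves only the uniformly bounded factors $(s-F_e)^{-1}$, $(C_b/M_b)^{\pm1}$ and blocks of $\mathbf A$. So for fixed $s$ and $p$, the norms $\|(s-\mathbf A)^{-1}\|_p$ are bounded over all networks exactly when the norms $\|\mathbf Y(s)^{-1}\|_p$ are.

For $1<p<\infty$ write $v^{\langle p\rangle}=|v|^{p-2}\bar v$, with $0^{\langle p\rangle}=0$.

**Definition 1.** Assign to each class a multiplier $d_\ell\in\mathbb C$ and a price vector $\lambda_\ell\ge0$. The *Augmented Power Dissipation of order $p$* of type $a$ is

$$
W_a(v)=\sum_k\Big(\operatorname{Re}\big[d_{\ell(k)}v_k^{\langle p\rangle}(Y_a(s)v)_k\big]-\lambda_{\ell(k)}^T\rho_{a,k}\,|v_k|^p\Big).
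$$

For $\operatorname{Re}s\ge0$, the catalog is *$p$-dissipative at $s$* if one choice of multipliers and prices gives $W_a(v)>0$ for all types $a$ and all complex $v\neq0$.

Once $p$, $d$ and $\lambda$ are published, each vendor can check this condition from the admittance of their own device.

**Lemma 1.** If the catalog is $p$-dissipative at $s$, then $\|\mathbf Y(s)^{-1}\|_p\le K$ for all networks.

*Proof.* Compactness and homogeneity give $W_a(v)\ge c\sum_k|v_k|^p$. Multiply by the ratings and sum. By (1), the price terms contribute a nonpositive amount at every bus. Therefore

$$
c\|v\|_p^p\le\sum_bM_b\operatorname{Re}\big[d_{\ell(b)}v_b^{\langle p\rangle}(\mathbf Yv)_b\big]\le K\|v\|_p^{p-1}\|\mathbf Yv\|_p
$$

by Hölder's inequality. ∎

### B. Self-Similar Networks

We next turn a failure of the test into networks that concentrate weak, widely distributed currents into a large voltage on a few buses.

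**Lemma 2.** Suppose the catalog is not $p$-dissipative at $s$. For every $R\ge2$ there are a network with all $m_e\geq 1$ and size at most $KR^2$, and a vector $\tilde v$ with $\mathbf Y(s)\tilde v=r'+r''$, such that the following hold for $q\ge1$, with constants that may depend on $q$.

- (a) $\|r''\|_\infty\le KR^{-2/p}$.
- (b) $\|r'\|_q\le K$ if $q>4p/(4+p)$.
- (c) $\|\tilde v\|_q\le K$ if $q>p$.
- (d) If $q\le p$ and $2\le R_0\le R$, some set $B_0$ of buses with total rating at most $KR_0^2$ satisfies $\sum_{b\in B_0}M_b|\tilde v_b|^q\ge c\log R_0$.

*Proof. Step 1: a balanced seed.* For each type and each unit vector $v$, form the vector with components

$$
Q_\ell=\sum_{\ell(k)=\ell}v_k^{\langle p\rangle}(Y_av)_k,\qquad P_\ell=\sum_{\ell(k)=\ell}|v_k|^p\rho_{a,k}.
$$

These vectors form a compact set. Its convex hull meets the closed cone $\{Q=0,\ P\ge0\}$, since otherwise a separating functional would provide multipliers and prices as in Definition 1.

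By homogeneity, the coefficients of the convex combination can be absorbed into the voltages. We obtain finitely many unconnected components of unit rating, called the *seed*, with terminal voltages $u\ne0$ and currents $\iota$ such that, for every class,

$$
\sum_{\ell(k)=\ell}u_k^{\langle p\rangle}\iota_k=0,\qquad \sum_{\ell(k)=\ell}|u_k|^p\rho_k\ge0. \tag{5}
$$

Call terminal $k$ *live* if $u_k\ne0$. The map $\Phi(\zeta)=|\zeta|^{-1-2/p}\zeta$ is an odd, multiplicative bijection of $\mathbb C\setminus\{0\}$. For live terminals write $u_k=\Phi(\beta_k)$, so that $|\beta_k|^{-2}=|u_k|^p$. Scale $u$ so that all $|\beta_k|\ge2$.

*Step 2: the buses.* For each $n\ge0$, cut

$$
[-4^{n+1},4^{n+1})^2\setminus[-4^n,4^n)^2\subset\mathbb C
$$

into half-open square tiles of side $2^n$. Let a tile $T$ have center $\zeta_T$ and area $|T|$. On $T$, the modulus $|\zeta|$ is comparable to $|T|$, and

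$$
\Phi(\zeta)=\Phi(\zeta_T)\big(1+O(|T|^{-1/2})\big). \tag{6}
$$

The number of points of the lattice $\beta_k\mathbb Z[j]$ in $T$ is

$$
n_k=|T|\,|u_k|^p+O(|T|^{1/2}). \tag{7}
$$

Take one copy of the seed for each Gaussian integer $\xi$ with $0<|\xi|\le R$. For each tile and class, join all live terminals $(\xi,k)$ of that class with $\beta_k\xi\in T$ into one bus, and set $\tilde v=\Phi(\zeta_T)$ there. If $k$ is not live, join $(\xi,k)$ with $(-\xi,k)$ and set $\tilde v=0$ there.

Call a tile *full* if it lies in $|\zeta|\le2R$. All lattice points in a full tile correspond to terminals that are present. For a large constant $K_1$, equation (7) can be written as

$$
n_k=\big(|T|-K_1|T|^{1/2}\big)|u_k|^p+e_k,\qquad 1\le e_k\le K|T|^{1/2}.
$$

On full tiles with $|T|\ge K_1^2$, add a fixed completion of each live terminal $k$, with its ratings multiplied by $e_k$. These buses then obey (1), by (5). On all other buses, complete each terminal separately. Every $M_b$ is now comparable to the number of seed terminals on $b$. All ratings exceed a fixed positive constant, so a fixed rescaling makes them at least one.

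*Step 3: the currents.* By (6), the terminal voltages of copy $\xi$ are $\Phi(\xi)(u+O(|\xi|^{-1/2}))$. Its currents are therefore $\Phi(\xi)(\iota+O(|\xi|^{-1/2}))$. On a bus with $\tilde v=0$, the leading terms from $\xi$ and $-\xi$ cancel, and the completions draw no current.

A live terminal on tile $T$ draws $\Phi(\zeta_T)(\iota_k/u_k+O(|T|^{-1/2}))$. The total current at a bus of class $\ell$ on a full tile, including completions, is

$$
|T|\,\Phi(\zeta_T)\Big(\sum_{k\text{ live},\ \ell(k)=\ell}|u_k|^p\frac{\iota_k}{u_k}+O(|T|^{-1/2})\Big).
$$

The sum vanishes by (5), and $M_b\ge c|T|$ on this bus.

Let $r''$ be the restriction of $\mathbf Y\tilde v$ to tiles that are not full. There $|\zeta_T|\ge cR$, which gives (a). At any bus containing a terminal of copy $\xi$ we have shown

$$
|r'_b|\le K|\xi|^{-2/p-1/2},\qquad |\tilde v_b|\le K|\xi|^{-2/p}.
$$

Since $\sum_\xi|\xi|^{-t}$ converges for $t>2$, statements (b) and (c) follow. For (d), take the buses containing live terminals of copies with $|\xi|\le R_0$. They satisfy $|\tilde v_b|\ge c|\xi|^{-2/p}$, and $\sum_{|\xi|\le R_0}|\xi|^{-2}\ge c\log R_0$. ∎

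**Lemma 3.** The catalog is $p$-dissipative at $s$ if and only if $\mathbf Y(s)$ is invertible with $\|\mathbf Y(s)^{-1}\|_p\le K$ for all networks. The orders with this property form an interval, possibly empty.

*Proof.* One direction is Lemma 1. If the test fails, Lemma 2 gives $\|\mathbf Y\tilde v\|_p\le K$ and $\|\tilde v\|_p^p\ge c\log R$. The last assertion follows from the Riesz–Thorin theorem. ∎

### C. From Eigenvalues to a Certificate

It remains to obtain a norm bound from the location of eigenvalues alone. This is impossible for general families of non-normal matrices. Here it will follow from the fact that networks can be superposed.

Let $\alpha$ be the supremum of the real parts of the eigenvalues of $\mathbf A$ over all networks, and put

$$
\Omega=\{s:\operatorname{Re}s>\max(\alpha,-\kappa_0)\}.
$$

Every $\mathbf Y$ is analytic and invertible on $\Omega$. By (4) and A2, we can fix a closed disc $U\subset\Omega$, far to the right, on which $\|\mathbf Y^{-1}\|_1$ and $\|\mathbf Y^{-1}\|_\infty$ are at most $K$.

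We use the two-constants theorem [23] in the following form. Let an open disc $\Omega'$ contain $U$ and a compact set $S$. There is $\theta\in(0,1)$ such that every analytic $f$ with $|f|\le H_1$ on $\Omega'$ and $|f|\le H_0\le H_1$ on $U$ satisfies

$$
|f|\le H_0^{\theta}H_1^{1-\theta}\quad\text{on }S. \tag{8}
$$

**Definition 2.** An *overlay* of a network is a second network placed on some of the same buses, with bus ratings at most $M_b$. Its matrix is given by (3), using the original $M_b$ in the denominator.

**Lemma 4.** For each $n$ and compact $S\subset\Omega$ there is $c>0$ with the following property. For every network and all overlays $\mathbf Y_1,\dots,\mathbf Y_n$, the matrix $\mathbf Y+\sum_it_i\mathbf Y_i$ is invertible on $S$ for all *complex* $|t_i|\le c$.

*Proof.* Write $\mathbf B_i=\mathbf Y+\sum_{l\ne i}t_l\mathbf Y_l$. After scaling the overlays by a constant depending on $n$, we may assume $\|\mathbf B_i^{-1}\mathbf Y_i\|_\infty\le1/2$ on $U$ whenever all $|t_l|\le1$.

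We prove by induction on $i$ that, for every compact $S$, some $c\in(0,1]$ gives invertibility when $|t_1|,\dots,|t_i|\le c$ and the remaining $t_l$ lie in $[0,1]$. For $i=0$, the superposition obeys (1) and is itself a network, so the claim holds.

For the inductive step, choose an open disc $\Omega'\supset S\cup U$ with closure in $\Omega$, and apply the claim for $i-1$ on that closure. Then $\mathbf T=\mathbf B_i^{-1}\mathbf Y_i$ is analytic on $\Omega'$ and has no eigenvalue in $(-\infty,-1]$.

Let $\varphi$ map $\mathbb C\setminus(-\infty,-1]$ conformally onto the unit disc, and let $r_0<1$ be the maximum of $|\varphi|$ on the closed disc of radius $1/2$ about zero. Let $D$ be the dimension of $\mathbf T$. For each integer $q\geq1$, the analytic function $\operatorname{tr}\varphi(\mathbf T(s))^q$ is bounded by $D$ on $\Omega'$ and by $Dr_0^q$ on $U$. By (8), it is bounded by $Dr_0^{\theta q}$ on $S$.

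For any matrix $X$, the spectral radius equals $\limsup_q|\operatorname{tr}X^q|^{1/q}$. Thus $\varphi(\mathbf T)$ has spectral radius at most $r_0^\theta$ on $S$, whatever the dimension. The eigenvalues of $\mathbf T$ therefore lie in a fixed compact set, and $\mathbf B_i+t_i\mathbf Y_i$ is invertible for all complex $t_i$ in a fixed disc. ∎

Complex coefficients allow us to isolate one direction of a coupling, even when every physical component is reciprocal. For each arc $\ell'\to\ell$ in A4, fix a corresponding entry $\eta_{\ell\ell'}=Y_{a,kl}\not\equiv0$.

**Lemma 5.** For each compact $S\subset\Omega$ there is $c>0$ with the following property. In any network, let $P$ be a complex matrix whose entry $P_{bb'}$ vanishes unless $\ell(b')\to\ell(b)$ is an arc, and suppose

$$
\sum_{b'}|P_{bb'}|\le1,\qquad \sum_bM_b|P_{bb'}|\le M_{b'}. \tag{9}
$$

Let $P^\eta$ have entries $\eta_{\ell(b)\ell(b')}P_{bb'}$. Then $\mathbf Y+tP^\eta$ is invertible on $S$ for all complex $|t|\le c$.

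*Proof.* Take three copies of the network, with buses $(b,i)$, $i\in\mathbb Z_3$. Add one separate reference bus for each class, with a rating as large as needed below. Put $\varpi=e^{2\pi j/3}$. Let $\mathcal V$ consist of the vectors equal to $\varpi^iv_b$ on $(b,i)$ and to zero on the added buses. This is an eigenspace of the cyclic shift, and the enlarged network acts on it as $\mathbf Y$.

Write $P$ as a combination, with coefficients $\pm1,\pm j$, of nonnegative matrices $Q$, four for each arc, all satisfying (9). For each $Q$ and each $\nu\in\mathbb Z_3$, build a network on the enlarged bus set as follows. For all $b,b',i$ with $Q_{bb'}>0$, take the type fixed for this arc, with rating $M_bQ_{bb'}$. Connect its terminal $k$ to $(b,i)$, its terminal $l$ to $(b',i+\nu)$, and any other terminals to the added buses. Complete every terminal in a fixed way.

By (9), the rating placed on $(b,i)$ is at most $KM_b$, so a fixed multiple of this network is an overlay. It commutes with the cyclic shift and acts on $\mathcal V$ as

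$$
Q_0+\varpi^\nu Q^\eta+\varpi^{-\nu}Q_1,
$$

where $Q_0$ and $Q_1$ do not depend on $\nu$. Summing over $\nu$ with coefficients $\varpi^{-\nu}/3$ leaves $Q^\eta$. Apply Lemma 4 to these boundedly many overlays and restrict to $\mathcal V$. ∎

**Lemma 6.** For every $s_0\in\Omega$ there is $p\in(1,\infty)$ such that $\|\mathbf Y(s_0)^{-1}\|_p\le K$ for all networks.

*Proof.* Write $\langle u,v\rangle=\sum_bM_bu_bv_b$, and let $M(B)$ be the total rating of a set of buses. A *transfer* consists of a network, nonempty bus sets $B$ and $B'$, each within a single class, and vectors with $|u|\le1_B$ and $|w|\le1_{B'}$. Its gain and logarithmic rating ratio are

$$
g(s)=\frac{\langle u,\mathbf Y(s)^{-1}w\rangle}{M(B)},\qquad \mu=\log\frac{M(B')}{M(B)}.
$$

Neither changes under a common scaling of the ratings. The two norm bounds on $U$ give

$$
|g|\le K\min(1,e^\mu)=Ke^{(\mu-|\mu|)/2}\quad\text{on }U. \tag{10}
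$$

*Step 1: closing a loop.* Choose an open disc $\Omega'\supset U\cup\{s_0\}$, with closure in $\Omega$, whose boundary avoids the zeros of all $\eta_{\ell\ell'}$. We claim that any $n$ transfers, with $\bar\mu=\sum_i\mu_i$, satisfy

$$
\prod_{i=1}^n|g_i|\le K^n\max(1,e^{\bar\mu})\quad\text{on }\Omega', \tag{11}
$$

with $K$ independent of $n$.

Suppose first that an arc leads from the class of $B_i$ to that of $B'_{i+1}$ for each $i$, cyclically. Take the disjoint union of the networks, scaled so that $M(B'_{i+1})=M(B_i)$ for $i<n$. Then $M(B_1')/M(B_n)=e^{\bar\mu}$. Define

$$
Pv=\sum_{i<n}w_{i+1}\frac{\langle u_i,v\rangle}{M(B_i)}+\min(1,e^{-\bar\mu})\,w_1\frac{\langle u_n,v\rangle}{M(B_n)}.
$$

This matrix satisfies (9). Let $\eta_i$ be the entry fixed for the $i$th arc. Reduction to an $n\times n$ cyclic determinant gives

$$
\det(I+t\mathbf Y^{-1}P^\eta)=1-(-t)^n\min(1,e^{-\bar\mu})\prod_i\eta_ig_i.
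$$

By Lemma 5, this is nonzero on $\partial\Omega'$ for all complex $|t|\le c$. The $|\eta_i|$ are bounded below there, so (11) holds on $\partial\Omega'$.

For general transfers, A4 lets us supply the required arcs by inserting boundedly many reference buses between neighbors. Each is a transfer with $\mu=0$ and gain $1/y_\ell$, whose modulus is bounded below on $\partial\Omega'$. This changes only $K$. The maximum principle now proves (11).

*Step 2: finding the order.* Apply (8) to $\prod_ig_i$, using (10) and (11) with a common $K$. Discard transfers with $g(s_0)=0$, and put $\psi=\log|g(s_0)|+\theta|\mu|/2$. We obtain

$$
\sum_i\psi_i\le n\log K+\max\{\tfrac\theta2\bar\mu,\ (1-\tfrac\theta2)\bar\mu\}.
$$

Transfers may be repeated. Hence the convex hull of all points $(\mu,\psi)$ lies on or below the graph of the convex function $\log K+\max\{\theta\mu/2,(1-\theta/2)\mu\}$. Separate this hull from the open region above the graph. The separating line lies on or below the graph, so its slope $\gamma$ belongs to $[\theta/2,1-\theta/2]$. Every transfer therefore satisfies

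$$
|g(s_0)|\le Ke^{\gamma\mu-\theta|\mu|/2}.
$$

Consequently, for both $\gamma'=\gamma\pm\theta/2\in[0,1]$,

$$
|\langle u,\mathbf Y(s_0)^{-1}w\rangle|\le K\,M(B)^{1-\gamma'}M(B')^{\gamma'}. \tag{12}
$$

*Step 3: interpolation.* Put $p=1/\gamma$ and $p'=1/(1-\gamma)$. Let $\|u\|_{p'}=\|w\|_p=1$, with each vector supported in a single class. Split them along the level sets

$$
B_m=\{2^{m-1}<|u|^{p'}\le2^m\},\qquad B'_n=\{2^{n-1}<|w|^p\le2^n\}.
$$

The sequences $\sigma_m=2^mM(B_m)$ and $\sigma'_n=2^nM(B'_n)$ each have sum at most $2$. By (12), with the better choice of $\gamma'$, the pair $(m,n)$ contributes at most

$$
K2^{(\gamma'-\gamma)(m-n)}\sigma_m^{1-\gamma'}(\sigma'_n)^{\gamma'}\le K2^{-\theta|m-n|/2}(\sigma_m+\sigma'_n).
$$

The sum over $m,n$ is bounded. Summing over the finitely many pairs of classes and using duality completes the proof. ∎

We can now state the central result.

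**Theorem 1.** Under A1–A4, the following are equivalent.

1. There is $\kappa>0$ such that every eigenvalue of every network has real part at most $-\kappa$.
2. For every real $\omega$, the catalog is $p$-dissipative at $j\omega$ for some $p=p(\omega)\in(1,\infty)$.

If all types are reciprocal, $Y_a=Y_a^T$, the equivalence holds with $p\equiv2$. Moreover, if no order works at some $s$ with $\operatorname{Re}s>0$, then some finite network has an eigenvalue with positive real part.

*Proof.* Under statement 1, the imaginary axis lies in $\Omega$, so Lemmas 6 and 3 give statement 2. The same lemmas show that failure of all orders at $s$ in the open right half plane forces $\alpha\ge\operatorname{Re}s>0$.

Assume statement 2. For each $\omega$, Lemma 1 bounds the resolvent at $j\omega$ uniformly in the $p(\omega)$-norm. By the Neumann series, a network-independent disc around $j\omega$ contains no eigenvalue. The spectra are uniformly bounded by (4), so compactness gives a strip around the imaginary axis that is free of eigenvalues.

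To exclude the right half plane, consider

$$
(1-t)\mathbf Y(s)+t\operatorname{diag}(y_{\ell(b)}(s)),\qquad 0\le t\le1.
$$

This is the matrix of the network obtained by scaling all ratings by $1-t$ and adding at each bus a reference bus of rating $tM_b$. Its determinant has no zeros on the imaginary axis. By (4) and A2, it has none at large $|s|$ in the right half plane. The number of its zeros in that half plane is thus independent of $t$, and equals zero at $t=1$. Statement 1 follows.

For reciprocal types, $\mathbf Y^{-1}$ is its own transpose under $\langle\cdot,\cdot\rangle$. Its norms for conjugate exponents coincide, so Riesz–Thorin gives $\|\mathbf Y^{-1}\|_2\le\|\mathbf Y^{-1}\|_p$. Lemma 3 then gives order two. ∎

### D. Relationship to the Quadratic Criterion

For $p=2$, $d=e^{j\phi}$ and $\lambda=0$, Definition 1 is the Augmented Power Dissipation of [1]. The prices let one component use dissipation that the rules guarantee will be supplied by others. This is the task performed in [1] by the path decomposition.

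Components built from RLC elements and one-port converters are reciprocal. For such catalogs, Theorem 1 shows that the quadratic test, with class multipliers and prices, loses nothing: any catalog whose networks share a positive decay rate passes it. Section V-A shows that this is false without reciprocity.

## IV. Nonlinear Stability Certificates

### A. Uniform Local Stability

Since $m_e\ge1$, the norms $\|z\|_p$ decrease with $p$. For $\|z\|_\infty$ below a fixed constant, Taylor's formula and averaging over buses give

$$
\|\mathbf n(z)\|_p\le K\|z\|_{2p}^2\le K\|z\|_p^2. \tag{13}
$$

**Theorem 2.** Assume A1–A4 and fix $p\in(1,\infty)$. The catalog is $p$-dissipative at every $j\omega$ if and only if there are $K,\kappa,r>0$ such that, in every network, the solutions of (2) exist for all $t\ge0$ and satisfy

$$
\|z(t)\|_p\le K\Big(e^{-\kappa t}\|z(0)\|_p+\sup_{t'\geq0}\|w(t')\|_p\Big) \tag{14}
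$$

whenever $\|z(0)\|_p\le r$ and $\sup_t\|w(t)\|_p\le r$.

*Proof.* Suppose the test holds, and let $K_A$ be a uniform bound on $\|\mathbf A\|_p$. Every $\mathbf A$ is Hurwitz by Theorem 1. The Neumann series argument now uses one norm at all frequencies. So for some $\kappa>0$, the region

$$
\{|s|<2K_A,\ \operatorname{Re}s<-2\kappa\}
$$

contains the spectrum, and the resolvent is uniformly bounded on its boundary. Cauchy's formula gives

$$
\|e^{\mathbf At}\|_p\le K_0e^{-2\kappa t}. \tag{15}
$$

By (13), $K_0\|\mathbf n(z)\|_p\le\kappa\|z\|_p$ on a ball of fixed radius. Variation of constants and Gronwall's inequality give (14) as long as the solution stays in this ball. For small $r$, estimate (14) prevents it from leaving.

Conversely, put $w=0$ in (14) and differentiate with respect to the initial state at the origin. This gives a uniform exponential bound on $e^{\mathbf At}$, and hence a uniform resolvent bound on the imaginary axis. Lemma 3 applies. ∎

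### B. Disturbance Margin and Network Size

Protection equipment responds to the voltage at each separate bus, and all loads may fluctuate at once. This suggests the following margin.

**Definition 3.** The *margin* $\varepsilon_N(\delta)$ is the supremum of all $\varepsilon$ with the following property. In every network of size at most $N$, all data with $\|z(0)\|_\infty\le\varepsilon$ and $\sup_t\|w(t)\|_\infty\le\varepsilon$ produce a solution defined for all $t\ge0$, with $|v_b(t)|\le\delta$ at every bus.

**Theorem 3.** Assume A1–A4, and suppose that some order $p$ works at every $j\omega$. Let $p^*\le\infty$ be the supremum of such orders. There is $\delta_0>0$ such that, for every fixed $\delta\in(0,\delta_0]$,

$$
\varepsilon_N(\delta)=N^{-1/p^*+o(1)}\qquad(N\to\infty).
$$

If $p^*<\infty$, then for all large $N$ some network of size at most $N$, starting at equilibrium, is driven out of the band by bus current disturbances with $\sup_t\|w\|_\infty\le K\delta N^{-1/p^*}$.

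*Proof.* We have $\|z\|_\infty\le\|z\|_p\le KN^{1/p}\|z\|_\infty$. For each order that works at all frequencies, Theorem 2 therefore gives $\varepsilon_N(\delta)\ge c_p\delta N^{-1/p}$ when $\delta\le1$. Since also $\varepsilon_N(\delta)\le\delta$, only the last assertion remains.

Let $p^*<\infty$. By (4) and Lemma 3, all orders work outside a fixed bounded range of frequencies. The strict inequalities of Definition 1 persist under small changes of $(\omega,p)$. By compactness, the orders that work at all frequencies form an open set. Hence the test of order $p^*$ fails at some $j\omega$.

Apply Lemma 2 there, with $R$ a small constant multiple of $\sqrt N$. Fix an order $q<p^*$ that works at all frequencies and satisfies

$$
q>\max\{p^*/2,\ 4p^*/(4+p^*)\}.
$$

Extend $\tilde v$ to a state phasor $\tilde z$ by solving the linearized internal equations. Then $(j\omega-\mathbf A)\tilde z=w'+w''$, where $w'$ and $w''$ have only bus components, equal to $(M_b/C_b)r'_b$ and $(M_b/C_b)r''_b$. Put $\hat z=(j\omega-\mathbf A)^{-1}w''$, with voltage part $\hat v$. Lemma 1 and parts (b), (c) of Lemma 2 give

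$$
\|\hat z-\tilde z\|_q\le K_2,\qquad \|\hat z\|_{2q}\le K.
$$

In part (d), fix $R_0$ so that the $q$-norm of $\tilde v$ on $B_0$ exceeds $K_2+1$. The $q$-norm of $\hat v$ on $B_0$ is then at least one. Since $B_0$ has bounded rating, some bus satisfies $|\hat v_b|\ge c_1$, with $c_1$ independent of $N$. Multiply all phasors by a unit complex number so that $\hat v_b>0$.

Let $\chi(t)=\min(t/t_0,1)$. Starting from $z(0)=0$, apply the disturbance $w$ and compare the solution with $z_1$, where

$$
w(t)=\sigma\chi(t)\operatorname{Re}(w''e^{j\omega t}),\qquad z_1(t)=\sigma\chi(t)\operatorname{Re}(\hat ze^{j\omega t}).
$$

Choose $t_0$ so large that $\|\hat z\|_q/t_0\le\sigma$. The difference $\Delta=z-z_1$ obeys

$$
\dot\Delta=\mathbf A\Delta+\mathbf n(z_1+\Delta)-\sigma\dot\chi\operatorname{Re}(\hat ze^{j\omega t}),\qquad\Delta(0)=0.
$$

For small $\sigma$, as long as $\|\Delta\|_q\le\sigma$, the first inequality in (13) bounds the last two terms by $K\sigma^2$ in the $q$-norm. By (15), $\|\Delta\|_q\le K_3\sigma^2$. If $K_3\sigma<1$, this bound persists for all time. Thus

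$$
\sup_t v_b(t)\ge c_1\sigma-K_3\sigma^2.
$$

With $\sigma=2\delta/c_1$ and $\delta_0$ small, the right side exceeds $\delta$. Part (a) of Lemma 2 gives $\|w\|_\infty\le K\delta N^{-1/p^*}$. ∎

The exponent depends only on the terminal admittances and the connection rules. The nonlinear terms in the device models affect only the constants and $\delta_0$.

## V. Examples

### A. A Non-Reciprocal Converter

Take one class and no rules. In normalized units, let the catalog contain a shunt with admittance $s+1$ and a two-terminal device with voltage feedforward,

$$
Y(s)=\begin{pmatrix}s+\gamma&0\\-h&s+1-\gamma\end{pmatrix},\qquad 0<\gamma<1,\quad 0<h<1.
$$

Assumptions A1–A4 hold. For $p=1/\gamma$ and $d=1$, the shunt is dissipative, and Young's inequality gives for the device

$$
W(v)\ge(1-h)\big(\gamma|v_1|^p+(1-\gamma)|v_2|^p\big)
$$

at every frequency. All networks are therefore stable with a common decay rate.

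At $\omega=0$, an order $q$ can work only if $\gamma v_1^q+(1-\gamma)v_2^q-hv_1v_2^{q-1}$ never vanishes for positive $v_1,v_2$. With $q'$ conjugate to $q$, this means

$$
h<(q\gamma)^{1/q}\big(q'(1-\gamma)\big)^{1/q'}.
$$

The right side has its unique maximum, equal to one, at $q=1/\gamma$. As $h\to1$, the admissible orders shrink to that point. So no interval of orders can be removed from Theorem 1. For instance, $\gamma=1/4$ and $h=0.9>\sqrt3/2$ give a catalog that is certified at order four and fails at order two.

### B. Multi-Microgrid

Consider identical microgrids, each consisting of a source, a feeder, a capacitor and a constant power load. They are joined by tie lines, which carry no steady-state current. The microgrid and tie admittances are

$$
y=Cs-Y_L+\frac{G}{1+\tau s},\qquad y_T=\frac{G_T}{1+\tau s}.
$$

The rule is that the total tie rating at a bus may not exceed the total microgrid rating there. Thus $\rho=1$ for a microgrid and $\rho=-1$ for each end of a tie.

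By symmetry and homogeneity, it suffices to test a tie on $v=(1,te^{j\vartheta})$ with $0\le t\le1$. Define

$$
\Lambda_p=\operatorname{conv}\Big\{\frac{te^{j\vartheta}+t^{p-1}e^{-j\vartheta}}{1+t^p}:0\le t\le1,\ \vartheta\in\mathbb R\Big\}.
$$

The test reads $\operatorname{Re}(dy)>\lambda$ and $\operatorname{Re}[dy_T(1-\zeta)]>-\lambda$ for all $\zeta\in\Lambda_p$. Since $1\in\Lambda_p$, these inequalities already force $\lambda>0$. Eliminating $\lambda$ and $d$ gives the graphical criterion

$$
\Gamma(\omega):=1+\frac{y(j\omega)}{y_T(j\omega)}\notin\Lambda_p.
$$

The set $\Lambda_2$ is the segment $[-1,1]$, and every $\Lambda_p$ lies in the closed unit disc.

We take the parameters of the first microgrid and the tie line in [1], with the converter replaced by a constant power load:

| $G$ | $G_T$ | $C$ | $\tau$ | $Y_L$ |
|---|---|---|---|---|
| 10 S | 5 S | 408.5 μF | 1 ms | 0.1016 S |

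Assumptions A1–A4 hold, the isolated microgrid being stable because $G>Y_L$ and $C>Y_L\tau$. For $\omega\ge0$, put $x=C\tau\omega^2$. Then

$$
\Gamma=\frac{14.8984-x+j\sqrt{\beta x}}{5},\qquad \beta=\frac{(C-Y_L\tau)^2}{C\tau}\approx0.2306.
$$

*Order four works.* The ellipses generating $\Lambda_4$ have real semi-axis at most $1$ and imaginary semi-axis at most $1/\sqrt8$. On $\Lambda_4$ we therefore have

$$
\operatorname{Im}\zeta+0.063\operatorname{Re}\zeta\le\sqrt{1/8+0.063^2}<0.36.
$$

On the part of $\Gamma$ with $|\operatorname{Re}\Gamma|\le1$, the same expression is concave in $x$ and exceeds $0.365$ at both ends. Negative frequencies follow by conjugation.

*Order five fails.* Taking $t=1/2$ shows that $\Lambda_5$ contains the segment between $\pm0.42j$. The curve $\Gamma$ crosses the imaginary axis near $0.371j$.

By Lemma 3, $4\le p^*\le5$. All admissible interconnections of these microgrids share a positive decay rate. Nevertheless, their worst-case margin for a small voltage band tends to zero with size, with an exponent between $1/5$ and $1/4$.

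## VI. Conclusion

Under A1–A4, a catalog is plug-and-play stable with a common decay rate exactly when it satisfies a specification of one fixed form. At each frequency, the specification consists of an order and, for each bus class, a complex multiplier and a price for each rule. The quadratic form proposed in [1] is the right one for small-signal stability of reciprocal equipment. Other orders are needed for non-reciprocal equipment, and the supremum of the orders valid at all frequencies determines how the nonlinear margin scales.

Several questions remain. The nonlinear results are local: Theorem 3 proves departure from a small fixed band, and whether collapse follows depends on the devices outside that band. The theorem also does not cover catalogs that need different orders at different frequencies. Finally, a continuum of bus classes, or the vector-valued bus voltages of AC grids, would call for a richer family of multipliers.
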